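# Thompson Sampling with Records Is Asymptotically and Minimax Optimal in Location-Scale Bandit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With unknown location and scale, Thompson sampling (TS) under the reference prior misses the asymptotic regret lower bound. Lee, Chiang and Sugiyama repaired this for uniform and Gaussian rewards, using a truncation designed for each model. They left open whether one prior can serve general models, and whether minimax optimality can be obtained at the same time. We treat both problems for all location-scale families, assuming only a density with a finite mean. Our policy, TS with records (TS-R), replaces a draw from the reference posterior by the fourth record of a sequence of such draws. It attains the Burnetas–Katehakis bound except possibly at countably many gap-to-scale ratios, and with no exception for log-concave and Student densities, among others. Unless that bound vanishes identically, the worst-case regret of TS-R is also within a constant factor of the minimax regret of the family at hand, which we characterize by a testing problem. In the uniform model, the minimax regret is of order $K\log(eT/K)$, and the remainder in the problem-dependent bound falls from $O((\log T)^{2/3})$ to $O(\sqrt{\log T})$.

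## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly chooses one of $K$ arms and sees only the reward of that arm. Its regret after $T$ rounds measures what it lost by not knowing the best arm. There are two usual standards for a policy. It is *asymptotically optimal* if, on each fixed instance, it matches the logarithmic lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996). It is *minimax optimal* if its worst-case regret is within a constant factor of the best possible.

TS (Thompson, 1933) plays the arm whose posterior sample is largest. In one-parameter exponential families, it is asymptotically optimal under the Jeffreys prior (Korda et al., 2013). For many such families, both standards are met by kl-UCB++ (Ménard and Garivier, 2017) and by variants of TS (Jin et al., 2021, 2022, 2023).

An unknown scale $\sigma$ changes the picture. For Gaussian rewards, Honda and Takemura (2014) proved that TS with the prior $\sigma^{-k}$ is asymptotically optimal for $k<1$ but not for $k\ge1$. This excludes the reference prior, $k=1$. Lee, Chiang and Sugiyama (2023), the work closest to ours, found the same threshold for uniform rewards. They also introduced TS with truncation (TS-T), which restores the optimality of the reference prior in these two models. Lee, Honda, Chiang and Sugiyama (2023) obtained related results for Pareto rewards. All of these proofs use a two-dimensional sufficient statistic and an explicit posterior, which most location-scale (LS) families lack.

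General frameworks also exist. Cowan and Katehakis (2015b) and Baudry et al. (2023) derive asymptotic optimality from continuity and concentration conditions that must be verified in each model. A recent preprint (arXiv:2612.15875) reduces attainability of the lower bound to the existence of certain e-processes, and shows that it fails in some models. We know of no result that determines the minimax regret of a general LS family, or even of the uniform one. This leads to the following question.

> Can a single sampling rule, built on the reference prior, meet both standards whatever the shape of the reward density?

Table 1 summarizes our answer.

| Shape | Earlier optimal TS-type policies (asymptotic only) | Asymptotic optimality of TS-R | Order of the minimax regret, attained by TS-R |
|---|---|---|---|
| Uniform | TS with $k<1$, TS-T | Yes | $K\log(eT/K)$ |
| Gaussian | TS with $k<1$, TS-T | Yes | $\sqrt{KT}$ |
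| Beta$(\alpha,\alpha)$, $1<\alpha<2$ | None known to us | Yes | $K^{1/\alpha}T^{1-1/\alpha}$ |
| Laplace, logistic, Student with a mean | None known to us | Yes | $\sqrt{KT}$ |
| Any non-degenerate shape | None known to us | Outside countably many ratios $\Delta_i/\sigma_i$ | $K\rho(T/K)$ |

*Table 1. Location and scale are unknown in every row. The function $\rho$ is given in Definition 2.*

Our contributions are as follows.

- We extend asymptotic optimality from two LS families to all of them, with the exception stated in the table. The density may be unbounded, discontinuous, multimodal or of infinite variance.
- We determine the minimax regret of every non-degenerate LS family up to a constant factor. The same policy attains it, without knowing the horizon or any bound on the parameters.
- For the uniform model, we reduce the $O(\epsilon^{-2})$ term in Theorems 1 and 4 of Lee, Chiang and Sugiyama (2023) to $O(\epsilon^{-1})$, at the cost of a $\log\log T$ term.

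## 2 Preliminaries

This section fixes the model and the two benchmarks.

### 2.1 Problem Formulation

A *shape* is a probability density $f$ on $\mathbb R$ with a finite mean, which we normalize to zero. Its distribution function is $F$. For $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$, let
$$f_\theta(x)=\frac1\sigma f\Big(\frac{x-\mu}{\sigma}\Big).$$
We write $F_\theta$ for the distribution function, and $\mathbb P_\theta,\mathbb E_\theta$ for i.i.d. sampling from $f_\theta$.

There are $K\ge2$ arms, and arm $i$ gives i.i.d. rewards with density $f_{(\mu_i,\sigma_i)}$. The agent knows $f$ but not the parameters. Arm 1 is an optimal arm, not necessarily the only one, and $\Delta_i=\mu_1-\mu_i$. Let $j(t)$ be the arm played in round $t$, and $N_i(t)$ the number of plays of arm $i$ before round $t$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{j(t)}$.

### 2.2 Two Notions of Optimality

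For $\delta>0$, define
$$D(\delta)=\inf_{\theta:\,\mu\ge\delta}\mathrm{KL}(f;f_\theta),\qquad D^+(\delta)=\inf_{\theta:\,\mu>\delta}\mathrm{KL}(f;f_\theta).$$
The KL divergence is invariant under affine maps, so the bound of Burnetas and Katehakis (1996) takes the following form. If a policy has expected regret $o(T^a)$ for every $a>0$ on every instance, then
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{D^+(\Delta_i/\sigma_i)},\tag{1}$$
where $1/\infty=0$. We call $f$ *non-degenerate* if $\mathrm{KL}(f;f_\theta)<\infty$ for at least one $\theta$ with $\mu>0$. This says exactly that the right side of (1) is not zero on all instances.

Let $\mathcal E(S)$ be the set of instances with $\sigma_i\le S$ and $\Delta_i\le S$ for all $i$. The minimax regret of the family is
$$R_f^*(T,K)=\inf_{\text{policies}}\ \sup_{\mathcal E(1)}\mathbb E[\mathrm{Reg}(T)].$$
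The policies in the infimum may depend on $f$, $T$ and the class. By rescaling, the minimax regret over $\mathcal E(S)$ is $S R_f^*(T,K)$.

## 3 Thompson Sampling and the Reference Prior

This section defines TS-R and explains its design.

### 3.1 The Reference Posterior in the LS Family

The reference prior is $\pi(\mathrm d\theta)=\sigma^{-1}\mathrm d\mu\,\mathrm d\sigma$. For $x\in\mathbb R^n$ and $A\subset\Theta$, put
$$M_A(x)=\int_A\prod_{s=1}^nf_\theta(x_s)\,\pi(\mathrm d\theta).$$
The posterior tail of the mean and its upper quantile are
$$p(y\mid x)=\frac{M_{\{\mu>y\}}(x)}{M_\Theta(x)},\qquad Q(v\mid x)=\inf\{y:p(y\mid x)\le v\}.$$
For every shape, two observations make the posterior proper almost surely (Lemma 6).

### 3.2 Thompson Sampling with Records

Fix a deterministic *schedule* $H_t\in[0,\infty]$ and set
$$\eta_t(n)=\min\Big\{1,\frac{1+H_t/n}{K}\Big\}\in[1/K,1].$$
TS-R first plays every arm twice. In each round $t>2K$, it does the following independently for each arm $i$, whose past rewards we denote by $x$.

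1. With probability $\eta_t(N_i(t))$, draw independent uniform variables $\xi_1,\dots,\xi_4$ on $(0,1)$ and set $v=\min\{1/2,\ \xi_1\xi_2\xi_3\xi_4\}$. Otherwise set $v=1/2$.
2. Set $\tilde\mu_i(t)=Q(v\mid x)$.

It then plays an arm maximizing $\tilde\mu_i(t)$, breaking ties by the smallest label.

The value $Q(\xi_1\mid x)$ is an ordinary posterior draw. Each further factor redraws from the posterior truncated below at the current value. Hence $Q(\xi_1\xi_2\xi_3\xi_4\mid x)$ has the law of the fourth upper record of i.i.d. posterior draws.

The product $\xi_1\xi_2\xi_3\xi_4$ has distribution function $h(v)=v\sum_{k=0}^3\log^k(1/v)/k!$. For $\gamma\in(0,1)$,
$$\tfrac16v\log^3(1/v)\le h(v)\le\gamma^{-4}v^{1-\gamma},\tag{2}$$
where the upper bound is Markov's inequality for $(\xi_1\xi_2\xi_3\xi_4)^{\gamma-1}$. Also, $Q(v\mid x)>y$ if and only if $p(y\mid x)>v$. Therefore
$$\mathbb P[\tilde\mu_i(t)>y\mid\text{past}]=\begin{cases}1,&p(y\mid x)>1/2,\\ \eta_t(N_i(t))\,h(p(y\mid x)),&p(y\mid x)\le1/2.\end{cases}\tag{3}$$

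#### Design Idea

Under the reference prior, the posterior tail at the true mean is exactly uniform on $(0,1)$, for every shape. If that tail equals $v$, vanilla TS waits about $1/v$ rounds for an optimistic sample, and $\int_0^1\mathrm dv/v$ diverges. The divergence is only logarithmic, so replacing $v$ by $h(v)$ removes it. Since $h(v)=v^{1-o(1)}$, the leading term of the regret is unaffected. The probability $\eta_t$ is needed only for the worst-case bound.

#### Comparison with Other Approaches

The principle of stretching the posterior is that of Lee, Chiang and Sugiyama (2023). Their TS-T puts a floor under a scale statistic. TS-R acts on quantile levels, so it needs no sufficient statistic and is unaffected by a change of units.

Sampling with probability about $1/K$, and otherwise using a point estimate, is due to Jin et al. (2022, 2023). The ratio $H_t/n$ is borrowed from MOSS (Audibert and Bubeck, 2009). Posterior quantiles are the indices of Bayes-UCB (Kaufmann et al., 2012), and May et al. (2012) discard pessimistic samples as we do.

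### 3.3 Analytical Expressions

For the uniform shape $f=\mathbf 1_{[-1/2,1/2]}$, let $x^{(1)}$ and $x^{(n)}$ be the smallest and largest rewards. The posterior density is proportional to $\sigma^{-n-1}$ on $\{x^{(n)}-\sigma/2\le\mu\le x^{(1)}+\sigma/2\}$. It is symmetric in $\mu$ about the midrange, and integration gives
$$p(y\mid x)=\frac12\bigg(\frac{x^{(n)}-x^{(1)}}{2(y-x^{(1)})}\bigg)^{n-1}\qquad\text{for }y\ge\frac{x^{(1)}+x^{(n)}}2.\tag{4}$$
For the Gaussian shape, $Q(v\mid x)$ is Student's upper confidence limit at level $1-v$. In these two models, TS-R thus needs one explicit quantile per arm.

## 4 Main Results

We state the results here and prove them in the appendix. The first concerns a fixed instance.

**Theorem 1.** *For every shape, schedule and instance, TS-R satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{D(\Delta_i/\sigma_i)}.$$
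*The function $D$ is positive and left-continuous, and it equals $D^+$ outside a countable set. That set is empty if $f$ is log-concave or if $\theta\mapsto\mathrm{KL}(f;f_\theta)$ is continuous.*

Log-concavity covers the uniform, Gaussian, Laplace, logistic and shifted exponential models, and the Beta models of Table 1. Continuity holds by dominated convergence for Student densities and finite Gaussian mixtures. In all these cases, TS-R matches (1) on every instance. Even at an exceptional ratio, left-continuity shows that our constant is the limit of the lower bounds (1) for instances with slightly smaller gaps.

The worst case is governed by a testing problem. A test on $n\ge0$ observations is a measurable map $\psi:\mathbb R^n\to[0,1]$, read as the probability of reporting "low mean". Let $\Theta_0=[-1,1]\times(0,2]$.

**Definition 2.** Let $H\ge1$. A number $r>0$ is *$H$-feasible* if, for all $-1\le a<b\le1$ and with $\delta=b-a$, some test $\psi$ on at most $r/\delta$ observations satisfies, for all $\theta\in\Theta_0$,
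$$\mathbb E_\theta[\psi]\ge\frac34\ \text{ if }\mu\le a,\qquad \mathbb E_\theta[\psi]\le\frac r{H\delta}\ \text{ if }\mu\ge b.$$
Let $\rho(H)$ be the smallest $H$-feasible integer that is at least $\log(eH)$.

The test $\psi\equiv1$ shows that $2H$ is feasible. Feasibility persists when $r$ increases or $H$ decreases. Hence $\rho$ is finite and nondecreasing, and it tends to infinity.

We use two schedules.

- The *fixed-horizon schedule* is $H_t\equiv T/K$.
- The *anytime schedule* groups the rounds $t>2K$ into phases by the value of $\lceil\log_2\rho(t/K)\rceil$. It sets $H_t=t'/K$, where $t'$ is the last round of the phase containing $t$.

**Theorem 3.** *For every shape $f$, there is a constant $C_f$ such that the following hold for all $T\ge K\ge2$ and $S>0$.*

*(i) With either schedule, TS-R satisfies*
$$\sup_{\mathcal E(S)}\mathbb E[\mathrm{Reg}(T)]\le C_f\,S\,K\rho(T/K).$$

*(ii) We always have $K\rho(T/K)\le48R_f^*(T,K)+2K\log(eT/K)$. If $f$ is non-degenerate, then*
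$$K\rho(T/K)\le C_f\,R_f^*(T,K).$$

For every non-degenerate shape, therefore, $R_f^*(T,K)\asymp K\rho(T/K)$, and one anytime policy satisfies Theorem 1 while being minimax optimal for every $S$.

The policy never runs the tests of Definition 2. The fixed-horizon schedule does not involve $\rho$ at all. In the anytime schedule, any nondecreasing function of the same order can replace $\rho$. The next result gives that order in the main examples.

**Corollary 4.** *For every shape, TS-R with either schedule has expected regret at most $C_fS\sqrt{KT}$ on $\mathcal E(S)$. Moreover, $R^*_f(T,K)$, $K\rho(T/K)$ and the worst-case regret of TS-R on $\mathcal E(1)$ all have the following order, with constants depending only on $f$:*

- *$K\log(eT/K)$, for the uniform shape;*
- *$K^{1/\alpha}T^{1-1/\alpha}$, for $f(z)\propto(1/4-z^2)_+^{\alpha-1}$ with $1<\alpha<2$;*
- *$\sqrt{KT}$, if $\sqrt f$ is absolutely continuous on $\mathbb R$ with a square-integrable derivative.*

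So a bound of order $\sqrt{KT}$ would be far from minimax optimal in the uniform model. For that model we also have an explicit finite-time bound.

**Theorem 5.** *For the uniform shape, any schedule, $T\ge2$ and $0<\epsilon<\min_{i:\Delta_i>0}\Delta_i/2$, TS-R satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le\sum_{i:\Delta_i>0}\Delta_i\Bigg(\frac{\log T+3\log\log(eT)}{\log\big(1+\frac{2\Delta_i-4\epsilon}{\sigma_i}\big)}+\frac{\sigma_i}\epsilon+13\Bigg)+\frac{5K\sigma_1}{\epsilon}\max_i\Delta_i.$$
*If $H_t\equiv\infty$, the factor $K$ can be dropped.*

In this model $D^+(\delta)=\log(1+2\delta)$ (Cowan and Katehakis, 2015a). Taking $\epsilon=(\log T)^{-1/2}$ gives the optimal leading term with remainder $O(\sqrt{\log T})$. The bounds of Lee, Chiang and Sugiyama (2023) contain $\epsilon^{-2}$ and give $O((\log T)^{2/3})$.

## 5 Conclusion

Once its upper tail is enlarged by a logarithmic factor, the reference posterior serves the whole LS family. Exact probability matching controls the optimal arm. Equivariance lets the posterior inherit the accuracy of any test, including tests extracted from a minimax policy.

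Some limits remain. Like TS-T, our policy is a modification of TS, and it needs the shape to be known. The constant $C_f$ is not explicit. We have not decided whether (1) is attainable at the jumps of $D$, or whether the term $K\log(eT/K)$ can be removed for degenerate shapes.

## References

- Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. *J. ACM*.
- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values* (2026). arXiv:2612.15875.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Baudry, D., Suzuki, K. and Honda, J. (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.
- Burnetas, A. and Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
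- Cowan, W. and Katehakis, M. (2015a). An asymptotically optimal policy for uniform bandits of unknown support. arXiv:1505.01918.
- Cowan, W. and Katehakis, M. (2015b). Sequential experimentation under generalized ranking. arXiv:1510.02041.
- DiCiccio, T., Kuffner, T. and Young, G. A. (2017). A simple analysis of the exact probability matching prior in the location-scale model. *Amer. Statist.*
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*
- Ghosal, S., Ghosh, J. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.*
- Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
- Jin, T., Xu, P., Shi, J., Xiao, X. and Gu, Q. (2021). MOTS: Minimax optimal Thompson sampling. *ICML*.
- Jin, T., Xu, P., Xiao, X. and Anandkumar, A. (2022). Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. *NeurIPS*.
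- Jin, T., Yang, X., Xiao, X. and Xu, P. (2023). Thompson sampling with less exploration is fast and optimal. *ICML*.
- Kaufmann, E., Cappé, O. and Garivier, A. (2012). On Bayesian upper confidence bounds for bandit problems. *AISTATS*.
- Korda, N., Kaufmann, E. and Munos, R. (2013). Thompson sampling for 1-dimensional exponential family bandits. *NeurIPS*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*
- Lee, J., Chiang, C.-K. and Sugiyama, M. (2023). The choice of noninformative priors for Thompson sampling in multiparameter bandit models. arXiv:2302.14407.
- Lee, J., Honda, J., Chiang, C.-K. and Sugiyama, M. (2023). Optimality of Thompson sampling with noninformative priors for Pareto bandits. *ICML*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
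- May, B., Korda, N., Lee, A. and Leslie, D. (2012). Optimistic Bayesian sampling in contextual-bandit problems. *JMLR*.
- Ménard, P. and Garivier, A. (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.
- Pitman, E. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*.
- Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*.
- Thompson, W. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.

## A Details on the Reference Posterior

Let $Z_1,Z_2,\dots$ be i.i.d. with density $f$. For $n\ge2$, put
$$p_n(y)=p(y\mid Z_1,\dots,Z_n),\qquad q_n(\delta)=\mathbb P[p_n(-\delta)\le1/2].$$
The positive constants $c$ and $C$ may change between occurrences.

We use three standard facts. The first is the DKW inequality (Massart, 1990): the empirical distribution function $\hat F_n$ satisfies
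$$\mathbb P_\theta[\|\hat F_n-F_\theta\|_\infty\ge\kappa]\le2e^{-2n\kappa^2}.$$
The second follows from data processing. For two laws $P,P'$ and any test $\psi$,
$$\mathrm{KL}(P;P')\ge \mathbb E_P[\psi]\log\frac1{\mathbb E_{P'}[\psi]}-\log2.\tag{5}$$
The third is the Donsker–Varadhan formula
$$\mathrm{KL}(f;f_\theta)=\sup_g\Big\{\int g\,\mathrm dF-\log\int e^g\,\mathrm dF_\theta\Big\}.\tag{6}$$
By bounded approximation, $g$ may be restricted to step functions with finitely many jumps.

### A.1 Probability Matching

The following property is classical (Pitman, 1939; see also DiCiccio et al., 2017). We include a proof to show that it needs no regularity.

**Lemma 6.** *For $n\ge2$, the posterior is proper $\mathbb P_\theta$-almost surely for every $\theta$. For $a\in\mathbb R$ and $b>0$,*
$$p(a+by\mid a+bZ_1,\dots,a+bZ_n)=p_n(y).\tag{7}$$
*Moreover, $p_n(0)$ is uniform on $(0,1)$. In particular, $q_n(\delta)\le1/2$ for $\delta\ge0$.*

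*Proof.* Write $x_k=z+s\omega_k$, with $z=x_1$, $s=|x_2-x_1|$ and $\omega=(0,\pm1,\omega_3,\dots,\omega_n)$. Under $\theta=(0,1)$, the triple $(z,s,\omega)$ has density
$$\varphi(z,s,\omega)=s^{n-2}\prod_kf(z+s\omega_k),$$
with counting measure for the sign. Let $\varphi(\omega)$ be the marginal density. Then $0<\varphi(\omega)<\infty$ almost surely, and the law of $\omega$ does not depend on $\theta$.

In the posterior, substitute $z'=(z-\mu)/\sigma$ and $s'=s/\sigma$. This gives
$$\prod_kf_\theta(x_k)\,\pi(\mathrm d\theta)=s^{1-n}\varphi(z',s',\omega)\,\mathrm dz'\mathrm ds'.$$
Hence $M_\Theta(x)=s^{1-n}\varphi(\omega)$, which proves propriety. Also, the posterior law of $(z',s')$ is the conditional law of $(z,s)$ given $\omega$ under $\theta=(0,1)$.

Let $G_\omega$ be the distribution function of $z'/s'$ under this law. It is continuous. Since $\mu=z-sz'/s'$, we have $p(y\mid x)=G_\omega((z-y)/s)$, which implies (7). Finally, $p_n(0)=G_\omega(z/s)$ is uniform given $\omega$. ∎

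### A.2 From Tests to Posterior Tails

Bounding posterior mass by tests goes back to Schwartz (1965); see also Ghosal et al. (2000). Their arguments need prior mass on KL neighborhoods, which a general shape need not provide. We use equivariance to average over the true parameter instead.

**Lemma 7.** *Let $n\ge2$ and $\delta,u>0$. Let $U\subset[0,\delta]\times[1,\infty)$ satisfy $0<\pi(U)<\infty$. For every test $\psi$ on $n$ observations,*
$$\mathbb P[p_n(\delta)\ge u]\le\sup_{\theta\in U}\mathbb E_\theta[1-\psi]+\frac1{u\,\pi(U)}\int_{\{\mu>\delta\}}\mathbb E_\theta[\psi]\,\pi(\mathrm d\theta).$$
*The same bound holds for $\mathbb P[1-p_n(-\delta)\ge u]$ if $U\subset[-\delta,0]\times[1,\infty)$ and the integral is over $\{\mu<-\delta\}$.*

*Proof.* Let $\theta=(a,b)\in U$ and $X_k=a+bZ_k$. By (7), $p(\delta\mid X)=p_n((\delta-a)/b)\ge p_n(\delta)$. Therefore
$$\mathbb P[p_n(\delta)\ge u]\le\mathbb E_\theta[1-\psi]+u^{-1}\mathbb E_\theta[\psi\,p(\delta\mid X)].$$
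Average this over $U$ with respect to $\pi$. By Tonelli's theorem and $M_U\le M_\Theta$,
$$\int_U\mathbb E_\theta[\psi\,p(\delta\mid X)]\,\mathrm d\pi=\int_{\{0<M_\Theta<\infty\}}\psi\,\frac{M_{\{\mu>\delta\}}}{M_\Theta}M_U\,\mathrm dx\le\int_{\{\mu>\delta\}}\mathbb E_\theta[\psi]\,\mathrm d\pi.$$
Reflection gives the second statement. ∎

### A.3 Tests against Distant Parameters

Because $\pi$ is improper, we need tests whose errors are integrable against it.

**Lemma 8.** *(a) The sets $\{\theta:\mathrm{KL}(f;f_\theta)\le d\}$, $d<\infty$, are compact. If $A\subset\Theta$ is closed and $(0,1)\notin A$, then $\inf_A\mathrm{KL}(f;f_\theta)>0$.*

*(b) Let $A\subset\Theta$ be closed and $0<d<\inf_A\mathrm{KL}(f;f_\theta)$. There are events $B_n\subset\mathbb R^n$, a compact set $V\subset\Theta$ disjoint from $A$, and constants $\delta_0\in(0,1/2]$, $c$, $C$ such that, for all $n\ge2$,*
$$\sup_{|\mu|\le\delta_0,\ 1\le\sigma\le1+\delta_0}\mathbb P_\theta[B_n^c]\le2e^{-cn},\qquad\int_{V^c}\mathbb P_\theta[B_n]\,\pi(\mathrm d\theta)\le Ce^{-dn}.$$

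*Proof.* Let $I_1=(F^{-1}(\frac18),F^{-1}(\frac38)]$ and $I_2=(F^{-1}(\frac58),F^{-1}(\frac78)]$. These intervals are bounded and a positive distance apart. Define the continuous function
$$w(\theta)=\mathbb P_\theta[X_1\in I_1]\,\mathbb P_\theta[X_1\in I_2].$$
For $n=2$, the proof of Lemma 6 gives $M_\Theta(x_1,x_2)\le1/|x_2-x_1|$. Hence
$$\int w\,\mathrm d\pi=\int_{I_1\times I_2}M_\Theta\,\mathrm dx<\infty.$$

For each $w_0>0$, the set $W=\{w\ge w_0\}$ is compact. To see this, choose $L$ with $\mathbb P[|Z_1|>L]<w_0$. For $\theta\in W$, the interval $[\mu-L\sigma,\mu+L\sigma]$ meets both $I_1$ and $I_2$. This bounds $\sigma$ away from zero and gives $|\mu|\le C+L\sigma$. Uniform continuity of $F$ bounds $\sigma$ from above.

(a) By (6), the KL divergence is lower semicontinuous in $\theta$. By (5), applied to the indicators of $I_1$ and $I_2$, each sublevel set lies in some $W$. It is therefore compact. Finally, $f_\theta=f$ forces $\theta=(0,1)$, as one sees by comparing means and mean absolute deviations. This gives the positivity claim.

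(b) Let $B_n=\{\|\hat F_n-F\|_\infty\le\kappa\}$, with $\kappa\le1/16$ chosen below. Take $w_0=(e^{-d}/3)^8$ in the definition of $W$.

For $n<8$ the event $B_n$ is empty, since $\|\hat F_n-F\|_\infty\ge1/(2n)$. For $n\ge8$, it forces at least $n/8$ observations into each of $I_1$ and $I_2$. Thus $\mathbb P_\theta[B_n]\le3^nw(\theta)^{n/8}$, and
$$\int_{W^c}\mathbb P_\theta[B_n]\,\mathrm d\pi\le3^nw_0^{n/8-1}\int w\,\mathrm d\pi=Ce^{-dn}.$$

By (6), each point of $A\cap W$ has an open neighborhood, a step function $g$ and a number $\gamma>0$ such that
$$\int g\,\mathrm dF-\log\int e^g\,\mathrm dF_\theta\ge d+\gamma$$
throughout the neighborhood. If $\kappa$ is small enough, then $\int g\,\mathrm d\hat F_n\ge\int g\,\mathrm dF-\gamma$ on $B_n$. Markov's inequality for $\exp\sum_kg(X_k)$ then gives $\mathbb P_\theta[B_n]\le e^{-dn}$ on the neighborhood.

Cover $A\cap W$ by finitely many such neighborhoods, with union $O$, and take a $\kappa$ that works for all of them. Set $V=W\setminus O$. Since $V^c=W^c\cup(W\cap O)$ and $\pi(W)<\infty$, the integral bound follows.

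Finally, choose $\delta_0$ so that $\|F_\theta-F\|_\infty\le\kappa/2$ on the stated rectangle. The DKW inequality gives the remaining bound. ∎

## B Proofs of the Optimality of TS-R

We first give the regret decomposition and four lemmas. We then derive the theorems, and prove the lemmas last.

### B.1 Proof Outline of Theorems 1, 3(i) and 5

Let $\mathcal T$ be a finite deterministic set of rounds after the initial plays. Following the usual decomposition, and the "good optimal" and "bad optimal" terminology of Lee, Chiang and Sugiyama (2023), define
$$\mathrm{GO}_i(y)=\sum_{t\in\mathcal T}\mathbf 1[j(t)=i,\ \tilde\mu_i(t)>y],\qquad\mathrm{BO}(y)=\sum_{t\in\mathcal T}\mathbf 1\big[\max_l\tilde\mu_l(t)\le y\big].$$
If $y\le y'$, every play of arm $i$ in $\mathcal T$ is counted by $\mathrm{GO}_i(y)$ or by $\mathrm{BO}(y')$.

**Lemma 9.** *Let $\delta>0$, $m\ge1$ and $0<u\le1/2$. Suppose $\eta_t(n)\le\bar\eta$ for all $t\in\mathcal T$ and $n>m$. Then*
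$$\mathbb E[\mathrm{GO}_i(\mu_i+\sigma_i\delta)]\le m+\sum_{n>m}\mathbb P[p_n(\delta)>u]+|\mathcal T|\,\bar\eta\,h(u).$$

**Lemma 10.** *Let $\delta>0$, and suppose $\eta_t(n)\ge\eta(n)>0$ for all $t\in\mathcal T$. Then*
$$\mathbb E[\mathrm{BO}(\mu_1-\sigma_1\delta)]\le\sum_{n\ge2}\frac3{\eta(n)\log^2(1/q_n(\delta))}.$$

The next lemma bounds the posterior tails for a fixed gap.

**Lemma 11.** *Fix $\delta>0$ and $0<d<D(\delta)$. There are $\delta'\in(0,\delta)$, $c$ and $C$ such that, for all $n\ge2$ and $u>0$,*
$$\mathbb P[p_n(\delta')\ge u]\le2e^{-cn}+Cu^{-1}e^{-dn},\qquad q_n(\delta)\le Ce^{-cn}.$$

The last lemma is uniform over small gaps.

**Lemma 12.** *There are $\delta_0\in(0,1/2]$, $c$ and $C$, depending only on $f$, with the following property. Let $H\ge1$, $0<\delta\le\delta_0$ and $m=2\rho(H)/\delta$, and suppose $\Lambda:=H/m\ge16$. Then, for all $n\ge m$ and $u>0$,*
$$\mathbb P[p_n(\delta)\ge u]\le Ce^{-cn/m}+Cu^{-1}\Lambda^{-cn/m},\qquad q_n(\delta)\le Ce^{-cn/m}.$$

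### B.2 Proof of Theorem 1

**Regret bound.** Let $\mathcal T=\{2K+1,\dots,T\}$ and fix a suboptimal arm $i$. Put $\delta=\Delta_i/\sigma_i$, take $0<d<D(\delta)$, and let $\delta'$ be given by Lemma 11. Then $y=\mu_i+\sigma_i\delta'<\mu_1$.

Apply Lemma 11 again, at $(\mu_1-y)/\sigma_1$. Together with $q_n\le1/2$, it gives $\log(1/q_n((\mu_1-y)/\sigma_1))\ge cn$ for all $n\ge2$. Lemma 10 with $\eta(n)=1/K$ then gives $\mathbb E[\mathrm{BO}(y)]=O(1)$.

Fix $\gamma\in(0,1)$. For large $T$, apply Lemma 9 with $u=T^{-1/(1-\gamma)}$, $m=d^{-1}\log(1/u)$ and $\bar\eta=1$. By (2), $Th(u)\le\gamma^{-4}$. By Lemma 11, the sum over $n>m$ is $O(1)$. Hence
$$\mathbb E[N_i(T+1)]\le\frac{\log T}{(1-\gamma)d}+O(1).$$
Divide by $\log T$, take the upper limit, and let $\gamma\downarrow0$ and $d\uparrow D(\delta)$.

**Properties of $D$.** Positivity is Lemma 8(a). Suppose $\delta_k\uparrow\delta$ and $\sup_kD(\delta_k)<d<\infty$. The compact sets $\{\mu\ge\delta_k,\ \mathrm{KL}\le d\}$ are nonempty and nested, so $D(\delta)\le d$. This proves left-continuity.

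The function $D$ is nondecreasing and $D^+$ is its right limit, so they differ at countably many points at most. If KL is continuous in $\theta$, the two infima clearly agree.

Now let $f$ be log-concave. Then $\log f(Z_1)$ is integrable and $f$ is positive near its mean $0$. In the coordinates $(a,b)=(\mu/\sigma,1/\sigma)$,
$$\mathrm{KL}(f;f_\theta)=\mathbb E\log f(Z_1)-\log b-\mathbb E\log f(bZ_1-a)$$
is convex, and $\{\mu\ge\delta\}=\{a\ge\delta b\}$.

Take $\theta'=(2\delta,\sigma)$, with $\sigma>1$ so large that $z_0=-2\delta/(\sigma-1)$ has $f(z_0)>0$. Since $(Z_1-2\delta)/\sigma=\sigma^{-1}Z_1+(1-\sigma^{-1})z_0$, concavity of $\log f$ gives $\mathrm{KL}(f;f_{\theta'})<\infty$. Given any point with $\mu\ge\delta$, mix it with $\theta'$ in the coordinates $(a,b)$. The mixture has $\mu>\delta$. Letting the weight of $\theta'$ tend to zero and using convexity gives $D^+(\delta)\le D(\delta)$. ∎

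### B.3 Proof of Theorem 3(i)

By (7), we may take $S=1$. All constants below depend only on $f$. We claim that if $H\ge1$, $|\mathcal T|\le KH$ and $H_t=H$ on $\mathcal T$, then
$$\mathbb E\Big[\sum_{t\in\mathcal T}\Delta_{j(t)}\Big]\le CK\rho(H),\tag{8}$$
whatever the schedule is outside $\mathcal T$.

This implies the theorem. The initial plays cost at most $2K$. For the fixed-horizon schedule, apply (8) once. For the anytime schedule, the phase with label $k$ costs at most $CK2^k$. The sum over $k\le\lceil\log_2\rho(T/K)\rceil$ is at most $4CK\rho(T/K)$.

**One scale.** Let $\delta,m,\Lambda$ be as in Lemma 12, with $\Lambda\ge16$. Apply Lemma 9 with $u=\Lambda^{-4}$ and with $Lm$ in place of $m$, where $L=\max\{1,8/c\}$ and $c$ is the constant of Lemma 12.

For $n>Lm$, we have $u^{-1}\Lambda^{-cn/m}\le\Lambda^{-cn/(2m)}\le e^{-cn/m}$. So the sum in Lemma 9 is at most $Cm$. We may take $\bar\eta=2\Lambda/K$, and (2) gives $h(u)\le16\Lambda^{-2}$. The last term is thus at most $32H/\Lambda=32m$. Therefore
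$$\mathbb E[\mathrm{GO}_i(\mu_i+\sigma_i\delta)]\le Cm.\tag{9}$$

Lemma 12 and $q_n\le1/2$ give $\log(1/q_n(\delta))\ge c(1+n/m)$ for all $n\ge2$. Also, for $t\in\mathcal T$,
$$\frac1{\eta_t(n)}\le1+K\sqrt{\frac nH}\le\big(1+K\Lambda^{-1/2}\big)\sqrt{1+\frac nm}.$$
Since $\sum_{n\ge1}(1+n/m)^{-3/2}\le2m$, Lemma 10 gives
$$\mathbb E[\mathrm{BO}(\mu_1-\sigma_1\delta)]\le Cm\big(1+K\Lambda^{-1/2}\big).\tag{10}$$

**All scales.** Write $\rho=\rho(H)$. For $k\ge1$, let
$$G_k=\{i:2^{-k}<\Delta_i\le2^{1-k}\},\qquad\delta_k=\delta_02^{-k},\qquad m_k=\frac{2\rho}{\delta_k},\qquad\Lambda_k=\frac H{m_k}.$$
Note that $2^{1-k}m_k=4\rho/\delta_0$.

If $\Lambda_k<16$, the gaps in $G_k$ are at most $64\rho/(\delta_0H)$. All such groups together cost at most $64K\rho/\delta_0$.

If $\Lambda_k\ge16$ and $i\in G_k$, then $\mu_i+\sigma_i\delta_k\le\mu_1-\sigma_1\delta_k$, because the scales are at most $1$ and $\Delta_i>2\delta_k$. So one BO term serves the whole group. By (9) and (10), a nonempty group costs at most
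$$C\rho\,\big(|G_k|+K\Lambda_k^{-1/2}\big).$$
Finally, $\sum_k|G_k|\le K$, and $\sum_{k:\Lambda_k\ge16}\Lambda_k^{-1/2}\le1$ because $\Lambda_{k+1}=\Lambda_k/2$. This proves (8). ∎

### B.4 Proof of Theorem 5

Let $\mathcal T=\{2K+1,\dots,T\}$ and $y=\mu_1-\epsilon$. Then
$$\mathrm{Reg}(T)\le\sum_i\Delta_i\big(2+\mathrm{GO}_i(y)\big)+\mathrm{BO}(y)\max_i\Delta_i.$$

For a suboptimal arm $i$, put $\delta=(\Delta_i-\epsilon)/\sigma_i$ and $\beta=1+(2\Delta_i-4\epsilon)/\sigma_i$. With probability at least $1-e^{-n\epsilon/\sigma_i}$, we have $\min_{k\le n}Z_k\le-1/2+\epsilon/\sigma_i$. On this event the midrange is below $\delta$, and (4) gives $p_n(\delta)\le\beta^{1-n}$.

Apply Lemma 9 with $u=1/(T\log^3(eT))$, $m=1+\log(1/u)/\log\beta$ and $\bar\eta=1$. The sum over $n$ is at most $\sigma_i/\epsilon$, and
$$Th(u)\le Tu\,(1+\log(1/u))^3\le(1+3/e)^3<10.$$
This gives the sum in the theorem.

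Now put $s=\epsilon/\sigma_1$. If $p_n(-s)\le1/2$, the midrange is at most $-s$, so $\max_{k\le n}Z_k\le1/2-2s$. Hence $q_n(s)\le\min\{1/2,e^{-2ns}\}$. Lemma 10 with $\eta(n)=1/K$ gives
$$\mathbb E[\mathrm{BO}(y)]\le3K\int_0^\infty\frac{\mathrm dx}{\max\{\log2,\,2sx\}^2}=\frac{3K}{s\log2}\le\frac{5K}s.$$
If $H_t\equiv\infty$, take $\eta(n)=1$ instead. ∎

### B.5 Proofs of Lemmas 9 and 10

We regard each arm's rewards as an i.i.d. sequence drawn in advance. By (7), the posterior tail of arm $i$ at $\mu_i+\sigma_i\delta$ after $n$ rewards has the law of $p_n(\delta)$. For each $n$, at most one round has $j(t)=i$ and $N_i(t)=n$.

*Proof of Lemma 9.* At most $m$ plays of arm $i$ occur with $N_i(t)\le m$. Among the later plays, those made while the posterior tail exceeds $u$ number at most $\sum_{n>m}\mathbb P[p_n(\delta)>u]$ in expectation. In each remaining round, (3) bounds the conditional probability of $\tilde\mu_i(t)>\mu_i+\sigma_i\delta$ by $\bar\eta h(u)$. ∎

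*Proof of Lemma 10.* The first step is the comparison argument of Agrawal and Goyal (2017). Let $y=\mu_1-\sigma_1\delta$ and condition on the past. Let $p$ be the current posterior tail of arm 1 at $y$, which is positive almost surely by Lemma 6. Let $\phi$ be the probability that $\tilde\mu_1(t)>y$, and $\chi$ the probability that all other samples are at most $y$.

Round $t$ is counted by $\mathrm{BO}(y)$ with probability $(1-\phi)\chi$. Arm 1 is played with probability at least $\phi\chi$. By (3), the first probability is at most
$$\frac{\mathbf 1[p\le1/2]}{\eta(N_1(t))\,h(p)}\ \mathbb P[j(t)=1\mid\text{past}].$$
Summing over $t$ gives
$$\mathbb E[\mathrm{BO}(y)]\le\sum_{n\ge2}\frac1{\eta(n)}\,\mathbb E\bigg[\frac{\mathbf 1[p_n(-\delta)\le1/2]}{h(p_n(-\delta))}\bigg].$$

Now $p_n(-\delta)\ge p_n(0)$, the variable $p_n(0)$ is uniform, and $1/h$ is decreasing. Among events of probability $q=q_n(\delta)$, the integral of $1/h(p_n(0))$ is largest on $\{p_n(0)\le q\}$. By (2), the expectation is therefore at most
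$$\int_0^q\frac{6\,\mathrm dv}{v\log^3(1/v)}=\frac3{\log^2(1/q)}.\qquad∎$$

### B.6 Proofs of Lemmas 11 and 12

*Proof of Lemma 11.* Apply Lemma 8(b) to $A=\{\mu\ge\delta\}$. Since $V$ is compact and disjoint from $A$, we have $\{\mu>\delta'\}\subset V^c$ for some $\delta'\in(0,\delta)$. The first bound is Lemma 7 with $\psi=\mathbf 1_{B_n}$ and $U=[0,\min\{\delta',\delta_0\}]\times[1,1+\delta_0]$.

For the second bound, apply Lemma 8 to $A=\{\mu\le-\delta\}$, and use the reflected form of Lemma 7 with $u=1/2$. ∎

*Proof of Lemma 12.* We combine tests over dyadic shells, in the manner of Le Cam (1973).

Apply Lemma 8 to $A=\Theta\setminus((-1,1)\times(0,2))$ with a fixed admissible $d>0$. This gives $B_n$, $\delta_0$ and a compact set $V\subset\Theta_0$, all depending only on $f$. Write $\rho=\rho(H)$ and $\ell=\lfloor n/m\rfloor$, so that $\ell\ge\max\{1,n/(2m)\}$. For integers $k\ge0$ with $2^k\delta\le1$, put
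$$U=[0,\delta/2]\times[1,1+\delta_0],\qquad A_k=V\cap\{2^k\delta<\mu\le2^{k+1}\delta\}.$$
The shells $A_k$ cover $V\cap\{\mu>\delta\}$. We have $\pi(U)\ge c\delta$, and compactness of $V$ gives $\pi(A_k)\le C2^k\delta$.

**A test for each shell.** Definition 2 with $(a,b)=(2^{k-1}\delta,2^k\delta)$ supplies a test on at most $2^{-k}m$ observations. It reports "low" with probability at least $3/4$ on $U$ and at most $1/\Lambda$ on $A_k$.

Run it independently on $2^k\ell$ disjoint blocks, which uses at most $\ell m\le n$ observations. Let $\psi_k$ be the probability, given the data, that at least half the blocks report "low". Hoeffding's inequality and a union bound give, respectively,
$$\sup_U\mathbb E_\theta[1-\psi_k]\le e^{-2^k\ell/8},\qquad\sup_{A_k}\mathbb E_\theta[\psi_k]\le\big(2\Lambda^{-1/2}\big)^{2^k\ell}\le\Lambda^{-2^k\ell/4}.\tag{11}$$

**The combined test.** Let $\psi=\mathbf 1_{B_n}\prod_k\psi_k$. For $0\le z\le e^{-1/8}$, we have $\sum_k2^kz^{2^k}\le z/(1-z)^2\le Cz$. Thus (11) and Lemma 8 give
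$$\sup_U\mathbb E_\theta[1-\psi]\le2e^{-cn}+Ce^{-\ell/8}$$
and
$$\frac1{\pi(U)}\int_{\{\mu>\delta\}}\mathbb E_\theta[\psi]\,\mathrm d\pi\le C\Lambda^{-\ell/4}+\frac{Ce^{-dn}}\delta.$$
To bound the last term, note that $n\ge\ell m\ge\ell\rho+1/\delta$ and $\rho\ge\log H\ge\log\Lambda$. Hence
$$\frac{e^{-dn}}\delta\le\Lambda^{-d\ell}\,\frac{e^{-d/\delta}}{\delta}\le\frac{\Lambda^{-d\ell}}d.$$
Lemma 7 now gives the first assertion.

**The lower tail.** Use $U=[-\delta/2,0]\times[1,1+\delta_0]$, the shells $V\cap\{-2^{k+1}\delta\le\mu<-2^k\delta\}$, and the tests for $(a,b)=(-2^k\delta,-2^{k-1}\delta)$. Take $\psi=\mathbf 1_{B_n}\prod_k(1-\psi_k)$. The two bounds in (11) exchange roles, and both are at most $e^{-2^k\ell/8}$. The same calculation and the reflected form of Lemma 7, with $u=1/2$, give $q_n(\delta)\le Ce^{-c\ell}$. ∎

## C Proof of the Minimax Lower Bound

We show that every good bandit policy contains the tests of Definition 2. Selecting a rarely played arm is the usual first step in minimax lower bounds (Auer et al., 2002). Here we keep the resulting test and make it uniform over both composite hypotheses.

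**Lemma 13.** *For $T\ge K\ge2$, the number $r=48R_f^*(T,K)/K$ is $(T/K)$-feasible.*

*Proof.* Write $R=R_f^*(T,K)$ and $H=T/K$. The first round alone shows that $R>0$. The minimax regret on $\mathcal E(2)$ is $2R$, so some policy has expected regret at most $3R$ whenever all parameters lie in $\Theta_0$.

Fix $a<b$ and $\delta=b-a$. If $r\ge H\delta$, take $\psi\equiv1$. Otherwise $m=\lfloor r/\delta\rfloor<H\le T/2$.

Let $\lambda$ be a finitely supported distribution on $\Theta_0\cap\{\mu\le a\}$. Give arm 1 the parameter $((a+b)/2,1)$, and draw the other parameters independently from $\lambda$. Each of these other arms has gap at least $\delta/2$. Averaging over the parameters as well, some arm $i\ge2$ therefore satisfies
$$\mathbb E[N_i(T+1)]\le\frac{6R}{(K-1)\delta}\le\frac r{4\delta}.$$
By Markov's inequality, $\mathbb P[N_i(T+1)\le m]\ge3/4$.

This event depends on the rewards of arm $i$ only through the first $m$ of them. Let $\psi_\lambda$ be its conditional probability given these $m$ rewards. Then
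$$\int\mathbb E_\theta[\psi_\lambda]\,\lambda(\mathrm d\theta)\ge\frac34.$$

Now give arm $i$ any parameter $\theta\in\Theta_0$ with $\mu\ge b$, and leave the other arms unchanged. On the event $N_i(T+1)\le m$, the regret is at least $T\delta/4$. Hence
$$\mathbb E_\theta[\psi_\lambda]\le\frac{12R}{T\delta}\le\frac r{H\delta}.$$

Let $\Psi$ be the set of tests on $m$ observations with $\mathbb E_\theta[\psi]\le r/(H\delta)$ for all such $\theta$. It is convex and weak-* compact in $L^\infty(\mathbb R^m)$. The map $(\psi,\lambda)\mapsto\int\mathbb E_\theta[\psi]\,\mathrm d\lambda$ is affine in each argument and weak-* continuous in $\psi$. Under these conditions, the minimax theorem (Fan, 1953) gives
$$\max_{\psi\in\Psi}\inf_\lambda\int\mathbb E_\theta[\psi]\,\mathrm d\lambda=\inf_\lambda\max_{\psi\in\Psi}\int\mathbb E_\theta[\psi]\,\mathrm d\lambda\ge\frac34.$$
A maximizer on the left is the required test. ∎

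*Proof of Theorem 3(ii).* With $H$ and $r$ as in Lemma 13, we have $\rho(H)\le\max\{r,\log(eH)\}+1$. This gives the first inequality. For the second, it suffices to show that $r\ge c\log(eH)$.

First, $r\ge1$. Otherwise the test for $(a,b)=(-1,1)$ would use no observations, and its constant value would be both at least $3/4$ and below $1/2$.

By non-degeneracy and rescaling, $\Theta_0$ contains parameters $\theta$ and $\theta'$ with means $0$ and $\delta>0$ and with $J=\mathrm{KL}(f_\theta;f_{\theta'})<\infty$. They depend only on $f$. Applying (5) to the test for $(a,b)=(0,\delta)$ gives
$$\frac r\delta J\ge\frac34\log\frac{H\delta}r-\log2.$$
Since $r\ge1$ and $\log r\le r$, this implies $\log(eH)\le Cr$. ∎

## D Proof of Corollary 4

By Theorem 3(i) and Lemma 13, it suffices to bound $\rho(H)$ from above and every feasible $r$ from below.

**Upper bounds.** Suppose that an estimator satisfies
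$$\mathbb P_\theta[|\hat\mu_n-\mu|\ge\delta/2]\le2e^{-cn\delta^\alpha}\qquad(\theta\in\Theta_0,\ 0<\delta\le2,\ n\ge1).\tag{12}$$
For $r\ge2$, use the test $\mathbf 1[\hat\mu_n<(a+b)/2]$ with $n=\lfloor r/\delta\rfloor$. Both error probabilities are at most $2\exp(-cr\delta^{\alpha-1}/2)$. Let $L$ be a large constant.

- If $\alpha=1$, take $r=L\log(eH)$. Both errors are at most $1/(4H)$, so $r$ is feasible.
- If $\alpha>1$, take $r=LH^{1-1/\alpha}$ and write $\delta=vr/H$. For $v\le1$, use $\psi\equiv1$ instead. For $v>1$, both errors are at most $2\exp(-cL^\alpha v^{\alpha-1}/2)\le1/(4v)$. So $r$ is feasible.

Thus $\rho(H)\le C\log(eH)$ in the first case, and $\rho(H)\le CH^{1-1/\alpha}$ in the second. It remains to verify (12).

For the uniform shape ($\alpha=1$) and the Beta shapes, use the midrange. An error of at least $\delta/2$ forces all the $Z_k$ to avoid one of the two end intervals of $[-1/2,1/2]$ of length $\delta/2$. Each has mass at least $c\delta^\alpha$, which gives (12).

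For an arbitrary shape, we verify (12) with $\alpha=2$. For a distribution function $G$, put
$$\tau_1(G)=4\int_{1/8}^{3/8}G^{-1}(v)\,\mathrm dv,\qquad\tau_2(G)=4\int_{5/8}^{7/8}G^{-1}(v)\,\mathrm dv.$$
Since $\tau_1(F)<\tau_2(F)$, there is a real $\lambda$ for which $\tau=\lambda\tau_1+(1-\lambda)\tau_2$ vanishes at $F$.

If $\kappa=\|G-F\|_\infty\le1/16$, then $F^{-1}(v-\kappa)\le G^{-1}(v)\le F^{-1}(v+\kappa)$ on $[1/8,7/8]$. Integrating gives
$$|\tau_k(G)-\tau_k(F)|\le4\kappa\big(F^{-1}(15/16)-F^{-1}(1/16)\big),\qquad k=1,2.$$
Hence $|\tau(G)|\le C\kappa$. The estimator $\tau(\hat F_n)$ is equivariant under changes of location and scale, so the DKW inequality yields (12) with $\alpha=2$.

**Lower bounds.** The uniform shape is non-degenerate, so its lower bound is Theorem 3(ii). For the other shapes, we claim that
$$\int\big(\sqrt{f(z)}-\sqrt{f(z-\delta)}\big)^2\,\mathrm dz\le C\delta^\alpha\qquad(0<\delta\le1).\tag{13}$$
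If $(\sqrt f)'$ is square-integrable, (13) holds with $\alpha=2$ by the Cauchy–Schwarz inequality. For the Beta shapes, the points within $2\delta$ of an endpoint contribute $O(\delta^\alpha)$. At distance $s$ from the nearer endpoint, $|(\sqrt f)'|^2\le Cs^{\alpha-3}$. So the remaining points contribute at most $C\delta^2\int_\delta^1s^{\alpha-3}\mathrm ds=O(\delta^\alpha)$.

Let $r$ be $H$-feasible. If $r\ge H/2$, the desired bound is immediate. Otherwise put $\delta=2r/H<1$. The test for $(a,b)=(0,\delta)$ uses at most $H/2$ observations. Its expectation is at least $3/4$ under $\theta=(0,1)$ and at most $1/2$ under $\theta=(\delta,1)$.

The two sample laws are therefore at total variation distance at least $1/4$. The squared Hellinger distance in (13) dominates the squared total variation distance and is subadditive over products. Hence
$$\frac1{16}\le\frac H2\,C\Big(\frac{2r}H\Big)^\alpha,$$
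which gives $r\ge cH^{1-1/\alpha}$. ∎
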